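\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Rbar}{\overline{\mathcal{R}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator*{\avg}{avg}

\title{Online Learning with Pairwise Loss Functions:\\ A Short Proof without Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online algorithms for ranking and metric learning are scored on pairs of examples. The pairs overlap, which complicates the passage from online loss to risk. Wang, Khardon, Pechyony and Jones (2013) showed that one can nevertheless select, from the hypotheses of an \emph{arbitrary} online learner, one whose risk is not much larger than the learner's average pairwise loss. We give a short, self-contained proof of their theorem, with the same selection rule and the same constants. It consists of three applications of one elementary lemma, and uses no ghost sample, symmetrization, McDiarmid inequality or Rademacher average. The main step is to reveal the newest example first, which reduces the pairwise loss to a univariate one. The same proof shows that a finite buffer may grow arbitrarily slowly with the length of the sequence.
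\end{abstract}

\section{Introduction}
\label{sec:intro}

In statistical learning one observes independent examples $z_t=(x_t,y_t)$, $t=1,\dots,n$, from an unknown distribution $\D$ on $\mathcal{X}\times\mathcal{Y}$, and seeks a hypothesis with small expected loss. Usually the loss is \emph{univariate}: it looks at one example at a time. Ranking and metric learning call for a \emph{pairwise} loss $\ell(h,z,z')$, which records how well $h:\mathcal{X}\times\mathcal{X}\to\mathbb{R}$ compares two examples. The risk is then
\[
\R(h)=\E_{z\sim\D}\,\E_{z'\sim\D}\,\ell(h,z,z').
\]
In the batch setting this risk is estimated by a $U$-statistic, and the theory is well developed \citep{hoeffding1963,clemencon2008}.

In the online setting, a learner commits to $h_{t-1}$ before it sees $z_t$. For a univariate loss, the gaps between the risk of $h_{t-1}$ and its loss on $z_t$ are martingale differences, and \citet{cesa2004} built a general online-to-batch conversion on this fact. With a pairwise loss, $z_t$ is paired with $z_1,\dots,z_{t-1}$, on which $h_{t-1}$ was trained, and the martingale property is lost. \citet{wang2012,wang2013} overcame this obstacle. Let $\M^n$ be the learner's average pairwise loss, ignoring a small initial fraction $c$ of the rounds. The main theorem of \citet[Section~4.2]{wang2013} selects one hypothesis $\widehat h$ of the learner and guarantees
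\begin{equation}
\label{eq:main}
\Pr\left(\R(\widehat h)\ge \M^n+\epsilon\right)\le
2\left[\N\left(\HH,\frac{\epsilon}{32L}\right)+1\right]
\exp\left\{-\frac{(cn-1)\epsilon^2}{256}+2\ln n\right\},
\end{equation}
where $\N$ is the $L_\infty$ covering number of the hypothesis space $\HH$ and $L$ is the Lipschitz constant of the loss.

Their proof splits off a martingale and symmetrizes the remainder with a ghost sample, using Chebyshev's inequality and a variance bound for functions with bounded differences. It then applies McDiarmid's inequality and a union bound over a cover and over the rounds. To analyze $\widehat h$, it adds an oracle inequality and applies the preceding bound to every suffix of the sequence.

The simplest later argument we know is due to \citet{kar2013}. They keep this decomposition and the ghost sample, but symmetrize expectations instead of probabilities, and arrive at Rademacher averages. Their bounds can be dimension-free, which \eqref{eq:main} is not. To reach a bound like \eqref{eq:main} by their route, one must still estimate the Rademacher averages by covering numbers and analyze the selection rule. In other directions, \citet{duchemin2021} extend the conversion to Markov chains, and \citet{yang2021} obtain risk bounds for gradient descent from the fact that its iterates move slowly.

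This paper proves \eqref{eq:main} from first principles. The only concentration result we import is Hoeffding's bound on the exponential moment of one bounded random variable. Three changes shorten the argument.
\begin{enumerate}
\item \emph{Reveal the newest example first.} Given $z_t$, the loss of a fixed hypothesis in round $t$ is an average of independent terms, and its mean is a univariate loss at $z_t$. Comparing the two directly makes symmetrization unnecessary.
\item \emph{Average the rounds by convexity.} The errors in this comparison depend on each other, but an exponential moment bound survives averaging under any dependence. This replaces the union bound over rounds in the bound on the average risk. The same lemma handles the martingale and the $U$-statistics.
\item \emph{Compare the selected score with the average score.} One chain of inequalities then replaces both the oracle inequality and the bounds for all suffixes.
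\end{enumerate}
The tools are classical, and we credit them where they are used. Our contribution is the way they are combined.

Section~\ref{sec:main} states the bound on the average risk, and Section~\ref{sec:proof} proves it. Section~\ref{sec:select} deduces \eqref{eq:main}. Section~\ref{sec:finite} records a consequence for finite buffers, and Section~\ref{sec:conclusion} concludes. The appendix, which the proofs do not use, shows that $c$ cannot be taken close to $1$.

\section{Main Technical Result}
\label{sec:main}

We work under the assumptions of \citet{wang2013}. The space $(\HH,\|\cdot\|_\infty)$ is compact, and $\N(\HH,\eta)$ is the least number of balls of radius $\eta$, centered in $\HH$, that cover it. The loss is $\ell(h,z,z')=\phi(y-y',h(x,x'))$, where $\phi$ takes values in $[0,1]$ and is $L$-Lipschitz in its second argument, $L>0$. We use only that
\begin{equation}
\label{eq:lip}
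0\le \ell\le 1,\qquad |\ell(h,z,z')-\ell(f,z,z')|\le L\|h-f\|_\infty .
\end{equation}
In particular, $\ell$ need not be symmetric or convex. An online learner is any rule that produces $h_t\in\HH$ from $z_1,\dots,z_t$. If it is randomized, we condition on its random seed. All functions are assumed measurable.

Fix $c\in(0,1)$ and put
\[
c_n=\lceil cn\rceil,\qquad T=\{c_n,\dots,n-1\},\qquad m=|T|=n-c_n>(1-c)n-1 .
\]
Writing $\avg$ for the arithmetic mean over a finite set, define
\[
M_t=\avg_{1\le i<t}\ell(h_{t-1},z_t,z_i),\qquad
\M^n=\avg_{t\in T}M_t,\qquad
\Rbar=\avg_{t\in T}\R(h_{t-1}).
\]
These definitions require $2\le c_n\le n-1$, which holds for all large $n$. We place no other condition on $n$.

\begin{theorem}
\label{thm:avg}
For every online learner and all $\eta,u,v>0$,
\begin{equation}
\label{eq:avg}
\Pr\left(\Rbar\ge \M^n+2L\eta+u+v\right)\le \N(\HH,\eta)\,e^{-2(c_n-1)u^2}+e^{-2mv^2}.
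\end{equation}
In particular, if $c\le 72/73$, then for every $\epsilon>0$,
\begin{equation}
\label{eq:avgold}
\Pr\left(\Rbar\ge \M^n+\epsilon\right)\le
\left[2\N\left(\HH,\frac{\epsilon}{16L}\right)+1\right]
\exp\left\{-\frac{(cn-1)\epsilon^2}{64}+\ln n\right\}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:avgold} is Theorem~1 of \citet{wang2013}.

\begin{remark}
\label{rem:c}
Wang et al.\ introduce $c$ as a small constant, but their statements give no upper limit for it. Their proofs end by absorbing one exponential into another. This requires $(1-c)/2\ge c/64$ for \eqref{eq:avgold} and $(1-c)/64\ge c/256$ for \eqref{eq:main}, that is, $c\le32/33$ and $c\le4/5$. We cover both ranges. Some limit is necessary: Appendix~\ref{app:c} shows that \eqref{eq:avgold} is false for $c=0.999$ and that \eqref{eq:main} is false for every $c\ge5/6$. Our bounds \eqref{eq:avg} and \eqref{eq:select} hold for all $c\in(0,1)$.
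\end{remark}

\section{Proof of the Main Technical Result}
\label{sec:proof}

We begin with the lemma on which all our bounds rest. Its ingredients are standard: the martingale moment bound of \citet{hoeffding1963} and \citet{azuma1967}, the convexity argument of \citet[Section~5]{hoeffding1963}, which \citet{clemencon2008} apply to suprema, and the bounding of a maximum by a sum.

\subsection*{Step 1: Averaging dependent deviations}

By a \emph{deviation of length $k$} we mean a random variable
\[
X=\frac1k\sum_{j=1}^k\bigl(\E[\xi_j\mid\G_{j-1}]-\xi_j\bigr),
\]
where $\G_0\subset\dots\subset\G_k$ is some filtration and $\xi_j\in[0,1]$ is $\G_j$-measurable. Replacing $\xi_j$ by $1-\xi_j$ shows that $-X$ is one as well.

\begin{lemma}
\label{lem:dev}
Let $I$ and $F$ be finite nonempty sets. For $a\in I$ and $f\in F$, let $X_{a,f}$ be a deviation of length at least $k$, each with its own filtration. Then, whatever their joint distribution, for every $u>0$,
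\[
\Pr\left(\avg_{a\in I}\,\max_{f\in F}X_{a,f}\ge u\right)\le |F|\,e^{-2ku^2}.
\]
\end{lemma}

\begin{proof}
Hoeffding's lemma \citep{hoeffding1963} states that $\E e^{\theta(\E\xi-\xi)}\le e^{\theta^2/8}$ for any random variable $\xi\in[0,1]$ and any real $\theta$. Applying it conditionally to the terms of $X_{a,f}$, from last to first, gives $\E e^{\lambda X_{a,f}}\le e^{\lambda^2/(8k)}$ for $\lambda>0$. By convexity of the exponential,
\[
\E\exp\Bigl(\lambda\avg_{a\in I}\,\max_{f\in F}X_{a,f}\Bigr)
\le \avg_{a\in I}\sum_{f\in F}\E e^{\lambda X_{a,f}}
\le |F|\,e^{\lambda^2/(8k)} .
\]
Now apply Markov's inequality with $\lambda=4ku$.
\end{proof}

\subsection*{Step 2: Reduction to a univariate loss}

Let $g(h,z)=\E_{z'\sim\D}\,\ell(h,z,z')$ be the projection familiar from the theory of $U$-statistics \citep{hoeffding1948}. It is a univariate loss whose risk is $\R(h)$. Put
\[
X_t(h)=g(h,z_t)-\avg_{1\le i<t}\ell(h,z_t,z_i),\qquad
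V=\avg_{t\in T}\bigl[\R(h_{t-1})-g(h_{t-1},z_t)\bigr].
\]
As in \citet{cucker2002} and \citet{wang2013}, fix the set $F\subset\HH$ of centers of a smallest $\eta$-cover. By \eqref{eq:lip}, $|X_t(h)-X_t(f)|\le 2L\|h-f\|_\infty$. Hence
\begin{equation}
\label{eq:split}
\Rbar-\M^n\;=\;V+\avg_{t\in T}X_t(h_{t-1})\;\le\;V+\avg_{t\in T}\,\max_{f\in F}X_t(f)+2L\eta .
\end{equation}

\subsection*{Step 3: Revealing the examples in two orders}

First reveal the examples in their natural order. Since $\E[g(h_{t-1},z_t)\mid z_1,\dots,z_{t-1}]=\R(h_{t-1})$, the variable $V$ is a deviation of length $m$. This is the martingale of \citet{cesa2004}, for the loss $g$.

Next fix $t\in T$ and $f\in F$, and reveal $z_t$ first: take $\G_i=\sigma(z_t,z_1,\dots,z_i)$ for $0\le i<t$. Since $f$ is not random, $\E[\ell(f,z_t,z_i)\mid\G_{i-1}]=g(f,z_t)$. Thus $X_t(f)$ is a deviation of length $t-1\ge c_n-1$.

Lemma~\ref{lem:dev} now gives
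\[
\Pr(V\ge v)\le e^{-2mv^2},\qquad
\Pr\left(\avg_{t\in T}\,\max_{f\in F}X_t(f)\ge u\right)\le \N(\HH,\eta)\,e^{-2(c_n-1)u^2},
\]
and \eqref{eq:avg} follows from \eqref{eq:split}.

For \eqref{eq:avgold} we may assume $\epsilon\le1$, since otherwise the event is empty. Take $\eta=\epsilon/(16L)$, $u=\epsilon/8$ and $v=3\epsilon/4$. As $c\le72/73$, we have $m>cn/72-1$, so $2mv^2\ge cn\epsilon^2/64-9/8$. The right side of \eqref{eq:avg} is then at most $(|F|+4)e^{-(cn-1)\epsilon^2/64}$, and $|F|+4\le(2|F|+1)n$. \qed

\section{Model Selection}
\label{sec:select}

It remains to pass from the average risk $\Rbar$ to the risk of a single hypothesis.

\subsection{Risk Analysis for Convex Losses}

Suppose that $\phi$ is convex in its second argument. By Jensen's inequality, $\bar h=\avg_{t\in T}h_{t-1}$ satisfies $\R(\bar h)\le\Rbar$. So Theorem~\ref{thm:avg} holds with $\R(\bar h)$ in place of $\Rbar$.

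\subsection{Risk Analysis for General Losses}

The rule of \citet{wang2013}, which adapts that of \citet{cesa2004}, tests each hypothesis on the examples it has not seen and penalizes small test sets. For $t\in T$ let
\[
U_t=\avg_{t\le i<j\le n}\ell(h_{t-1},z_i,z_j),\qquad
p_t=\sqrt{\frac{A}{n-t}},\qquad
A=\ln\frac{2m(m+1)}{\delta}.
\]
The rule returns $\widehat h=h_{\hat t-1}$, where $\hat t$ is any minimizer of the score $U_t+p_t$ over $T$. In their notation, $U_t=\widehat\R(h_{t-1},t)$ and $p_t=c_\delta(n-t+1)$. The second part of the next statement is their main theorem.

\begin{theorem}
\label{thm:main}
Let $\epsilon>0$, and select $\widehat h$ with $\delta=2(m+1)e^{-m\epsilon^2/64}$. For every online learner,
\begin{equation}
\label{eq:select}
\Pr\left(\R(\widehat h)\ge\M^n+\epsilon\right)\le
\N\left(\HH,\frac{\epsilon}{32L}\right)e^{-(c_n-1)\epsilon^2/128}+3m\,e^{-m\epsilon^2/64}.
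\end{equation}
In particular, if $c\le4/5$, then \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Write $N=\N(\HH,\epsilon/(32L))$. We may assume $\ln m\le m\epsilon^2/64$, since otherwise the right side of \eqref{eq:select} exceeds $1$. Then $A=\ln m+m\epsilon^2/64\le m\epsilon^2/32$.

Fix $t\in T$ and let $k=\lfloor(n-t+1)/2\rfloor$, so that $2k\ge n-t$. Following \citet{hoeffding1963}, consider all collections of $k$ disjoint pairs $i<j$ from $\{t,\dots,n\}$. Each pair lies in equally many collections. Hence $U_t$ is the average, over collections, of the mean loss of $h_{t-1}$ on the collection. Given $z_1,\dots,z_{t-1}$, the $k$ losses in one collection are independent with mean $\R(h_{t-1})$. So $\R(h_{t-1})-U_t$ is an average of deviations of length $k$, and so is its negative. Lemma~\ref{lem:dev} with $|F|=1$ gives
\[
\Pr\bigl(|U_t-\R(h_{t-1})|\ge p_t\bigr)\le2e^{-2kp_t^2}\le2e^{-A}.
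\]
Thus, outside an event of probability at most $2me^{-A}=2e^{-m\epsilon^2/64}$, we have $|U_t-\R(h_{t-1})|<p_t$ for all $t\in T$. In that case, since a minimum is at most an average and $\sum_{j=1}^m j^{-1/2}\le2\sqrt m$,
\[
\R(\widehat h)\le U_{\hat t}+p_{\hat t}\le\avg_{t\in T}(U_t+p_t)
\le\Rbar+2\avg_{t\in T}p_t\le\Rbar+4\sqrt{A/m}\le\Rbar+\frac{3\epsilon}{4}.
\]
On the other hand, \eqref{eq:avg} with $\eta=\epsilon/(32L)$, $u=\epsilon/16$ and $v=\epsilon/8$ reads
\[
\Pr\left(\Rbar\ge\M^n+\frac{\epsilon}{4}\right)\le Ne^{-(c_n-1)\epsilon^2/128}+e^{-m\epsilon^2/32}.
\]
Adding the two failure probabilities proves \eqref{eq:select}.

For \eqref{eq:main} we may again assume $\epsilon\le1$. As $c\le4/5$, we have $m>cn/4-1$, so $m\epsilon^2/64\ge cn\epsilon^2/256-1/64$. The right side of \eqref{eq:select} is then at most $(N+4n)e^{-(cn-1)\epsilon^2/256}$, and $N+4n\le2(N+1)n^2$.
\end{proof}

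\section{Risk Bounds for Algorithms with Finite Buffers}
\label{sec:finite}

A learner with limited memory pairs $z_t$ only with the examples indexed by a buffer $\B_t\subset\{1,\dots,t-1\}$. Its average loss is
\[
\M^n_\B=\avg_{t\in T}\,\avg_{i\in\B_t}\ell(h_{t-1},z_t,z_i).
\]
As in \citet{kar2013}, we assume that the index sets are chosen independently of the data. This covers first-in-first-out buffers and reservoir sampling.

\begin{corollary}
If $|\B_t|\ge s\ge1$ for all $t\in T$, then \eqref{eq:avg} and \eqref{eq:select} hold with $\M^n_\B$ in place of $\M^n$ and $s$ in place of $c_n-1$.
\end{corollary}

\begin{proof}
Condition on the index sets, and average over $i\in\B_t$ in the definition of $X_t$. Then $X_t(f)$ is a deviation of length $|\B_t|\ge s$. Nothing else changes.
\end{proof}

For fixed $c$ and $\epsilon$, the failure probability therefore tends to zero whenever $s\to\infty$ with $n$, however slowly. The finite-buffer bounds stated by \citet{wang2013} and \citet{kar2013} need $s$ to grow faster than $\ln n$, and Wang et al.\ ask whether logarithmic growth is necessary.

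For arbitrary learners, a buffer of constant size $s$ is not enough. Let the $x_t$ be fair bits, let $\HH$ consist of $(x,x')\mapsto x'$ and $(x,x')\mapsto1-x'$, and let $\ell(h,z,z')=h(x,x')$. Both hypotheses have risk $1/2$. A learner that always picks the better one on its buffer has
\[
\Rbar-\M^n_\B=\avg_{t\in T}\Bigl|\avg_{i\in\B_t}x_i-\tfrac12\Bigr|.
\]
This variable is bounded, and its mean is positive and independent of $n$, so it does not tend to zero in probability. Particular algorithms can do better: \citet{yang2021} prove risk bounds for gradient descent with $s=1$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The online-to-batch conversion for pairwise losses follows from one exponential moment bound, used with three filtrations. The natural order controls a univariate loss. The order that starts with the newest example compares this loss with the pairwise one. Revealing disjoint pairs controls the test scores.

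Our bounds ignore the variance of the losses. It would be interesting to see whether a Bernstein form of Lemma~\ref{lem:dev} gives an equally short proof of faster rates when $\M^n$ is small.

\appendix
\section{Counterexamples for Remark~\ref{rem:c}}
\label{app:c}

In both examples $x\in\{0,1\}$ with $\Pr(x=1)=3/5$. Hypotheses take values in $[0,1]$ and $\ell(h,z,z')=h(x,x')$, so $L=1$.

\paragraph{Inequality \eqref{eq:avgold} fails for $c=0.999$.}
Let $\HH$ contain only $h(x,x')=xx'$, and let $\epsilon=\R(h)=0.36$. If $x_t=0$ for all $t\in T$, then $\M^n=0$. This event has probability $0.4^m\ge e^{-n/1000}$, while the right side of \eqref{eq:avgold} is $O(ne^{-n/500})$.

\paragraph{Inequality \eqref{eq:main} fails for $5/6\le c<1$.}
Let $\HH$ consist of the constant $f_0=0.63$ and of $f(x,x')=1-xx'$, whose risk is $0.64$. Take $\epsilon=0.005$, and recall that $A=\ln m+m\epsilon^2/64$. Let $r$ be the least multiple of $10$ with $r-1\ge A/0.43^2$, and put $\tau=n-r+1$. Then $p_\tau\le0.43$, and $\tau\in T$ for large $n$. The learner outputs $h_{\tau-1}=f$, and $f_0$ in all other rounds, so $\M^n\le0.63+1/m$.

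Let $E$ be the event that exactly $0.9r$ of $x_\tau,\dots,x_n$ equal $1$. On $E$ we have $U_\tau=0.19+o(1)$. For large $n$ the score of $f$ is therefore below $0.63$, while all other scores exceed $0.63$. Hence $\widehat h=f$ and $\R(\widehat h)\ge\M^n+\epsilon$ on $E$.

By Stirling's formula, $\Pr(E)=e^{-\kappa r+O(\ln r)}$, where $\kappa=0.9\ln\frac{0.9}{0.6}+0.1\ln\frac{0.1}{0.4}<0.227$. Since $0.227/0.43^2<1.23$, for large $n$ we get
\[
\Pr(E)\ge\exp\{-1.23\,(1-c)n\epsilon^2/64\}.
\]
But $c\ge5(1-c)$, so the right side of \eqref{eq:main} is $O\bigl(n^2\exp\{-1.25\,(1-c)n\epsilon^2/64\}\bigr)$, which is eventually smaller. Finally, choosing a sequence of values of $n$ whose sets $T$ are disjoint gives a single learner that violates \eqref{eq:main} for infinitely many $n$.

\end{document}
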